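# Hidden Markov sequences are random walks with amnesia

Claude

*Autonomous unpublished manuscript*

**Summary.** A random walk with amnesia holds a word in memory, and at each step either appends a letter or forgets the oldest one. It was introduced for Bayesian inference on reversible sequences, as an alternative to hidden Markov models. We prove that, once the length of memory is allowed to be unbounded, it contains those models. Every irreducible hidden Markov model with finitely many states is exactly the output of a positive recurrent random walk with amnesia, and the walk can be chosen reversible whenever the observed sequence is reversible. The same holds for chains of infinite order with exponentially fading memory and for projections of Langevin dynamics. We also characterize the walks with bounded memory: their outputs are precisely the Markov switching sequences with totally nonnegative transition matrices. Consequently, the conjugate prior for these walks predicts hidden birth and death processes with logarithmic regret.

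*Keywords:* hidden Markov model, random walk with amnesia, reversibility, total positivity, variable-order Markov model.

## 1. Introduction

There are two standard ways to give memory to a discrete sequence. Variable-order models let the next letter depend on a stretch of the observed past. Hidden Markov models store the memory in a latent state. Data from molecular dynamics are of the second kind, since they are projections of a Markov process. Conjugate Bayesian analysis under a reversibility constraint has been developed for models of the first kind (Bacallado, 2011).

Bacallado et al. (2016) enlarged the variable-order family to the *random walk with amnesia*, whose only latent quantity is the current length of memory. They showed that a reversible walk has a reversible output, that reversible variable-order chains are among these outputs, and that the family has a conjugate prior. They did not determine which other sequences it contains. In particular, it was not known whether the model can be correctly specified for the projected dynamics it was designed for.

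There is reason to doubt it. The walker's state is a piece of the data, with no room for a hidden variable. It does not even record whether the walker is writing or erasing. Take independent letters whose law alternates between two positive distributions. No finite word reveals the parity of time with certainty, yet the walker's state would have to determine it.

We show that the model is nevertheless universal for finite hidden Markov sequences. No positivity, aperiodicity or filter stability is assumed. Reversibility of the observations suffices for reversibility of the walk, although such observations can come from an irreversible hidden chain (Chen, 2011). We then determine exactly which sequences can be generated with bounded memory.

The closest earlier results represent a process through a random length of memory. Kalikow (1990) showed that sequences with uniformly continuous conditional probabilities can be generated by looking back an independent random distance at each step. Lalley (1986), Berbee (1987) and Comets et al. (2002) obtained regenerative representations under quantitative continuity assumptions. These constructions single out a direction of time, and their memory is not a Markov chain on words with the two moves above. Their continuity assumptions also fail for many hidden Markov models. The probabilistic suffix automata of Ron et al. (1996) generate only Markov chains of finite order.

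Several of our tools are classical. The invariant polyhedral cone of a hidden Markov model is due to Heller (1965). Rank-one limits of its matrix products were studied by Kaijser (1975) and Kochman and Reeds (2006), and splitting by a rank-one minorant is the method of Nummelin (1984). Section 4 uses long runs as markers, as in Keane and Smorodinsky (1979), and iterated return words, as in Durand (1998). Section 5 adapts to words the lattice path theory of Stieltjes continued fractions and totally positive matrices (Flajolet, 1980; Brenti, 1995).

## 2. Amnesia and hidden states

### 2.1. The walk and its observable sequence

Let $\mathcal X$ be a finite alphabet. A word $u$ has length $|u|$ and reversal $u^*$. For a stationary sequence $Z$ we write $P(u)=\mathrm{pr}(Z_1\cdots Z_{|u|}=u)$. We call $Z$ reversible if $P(u)=P(u^*)$ for all $u$. The positive constants $C$ and $\gamma$ may change from line to line.

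**Definition 1** *A random walk with amnesia is an irreducible, positive recurrent Markov chain on a set of words, all of whose transitions have the form $u\to ux$ or $xu\to u$ with $x\in\mathcal X$. It is reversible if, in equilibrium, the transitions $u\to ux$ and $xu^*\to u^*$ are equally frequent. It has bounded memory if its states have bounded length.*

With bounded memory this is the model of Bacallado et al. (2016), written on the graph of words as in Bacallado et al. (2021). Reversibility means that running the walk backwards and reversing every word preserves its law.

The letters appended during successive excursions from a fixed state form independent words. The *observable sequence* $Z$ is the stationary version of their concatenation. It is reversible when the walk is. The state of the walk is always a window $Z_{s+1}\cdots Z_t$. Each step increases $s$ or $t$ by one, so we can index the steps by $s+t$.

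### 2.2. The sequences that can be observed

A *hidden Markov sequence* is obtained from a stationary Markov chain $(H_t)$, with marginal law $\pi$, by drawing the letters $Z_t$ independently from distributions depending on $(H_{t-1},H_t)$.

**Theorem 1** *Let $Z$ be a stationary sequence of one of the following kinds.*

*(a) A hidden Markov sequence whose hidden chain is finite and irreducible.*

*(b) A hidden Markov sequence whose hidden chain, on a standard Borel space, is aperiodic and geometrically ergodic, with the following property. The law of $(H_0,H_1)$ on the event $Z_1=x$ has a density $m_x$ with respect to $\pi\otimes\pi$, and there is a set $\mathcal D$ with $\pi(\mathcal D)>0.9$ such that every $m_x$ is bounded above and away from zero on $\mathcal D\times\mathcal D$.*

*(c) A sequence whose conditional probabilities given the past are bounded away from zero, and change by at most $Ce^{-\gamma r}$ when the past is altered outside its last $r$ letters.*

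*Then $Z$ is the observable sequence of a random walk with amnesia. In cases (a) and (c) the walk can be chosen reversible if and only if $Z$ is reversible. In case (b) it can be chosen reversible if $m_x(s,s')=m_x(\Theta s',\Theta s)$ for an involution $\Theta$ preserving $\pi$.*

A *switching sequence* of order $r\ge0$ with $d$ regimes is a sequence $Z$ for which there are variables $H_t\in\{1,\dots,d\}$ making $(Z_{t-r+1}\cdots Z_t,H_t)$ a stationary irreducible Markov chain. Its law is specified by the $d\times d$ matrices
$$\Pi(v)_{hh'}=\mathrm{pr}(Z_{1-r}\cdots Z_1=v,\ H_0=h,\ H_1=h'),\qquad |v|=r+1 .$$
We call the representation *totally nonnegative* if all minors of these matrices are nonnegative. We call it *reversible* if $\Pi(v^*)=\Pi(v)^{\mathsf T}$ for all $v$.

**Theorem 2** *A sequence is the observable sequence of a random walk with amnesia with bounded memory if and only if it has a totally nonnegative switching representation. The equivalence also holds when both the walk and the representation are required to be reversible. For order $r$ and $d$ regimes, words of length at most $r+2d-1$ suffice.*

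**Remark 1** Unbounded memory is needed in Theorem 1. Totally nonnegative matrices have nonnegative eigenvalues (Pinkus, 2010). With bounded memory, $P(x^N)$ is therefore eventually a combination of terms $N^i\lambda^N$ with $\lambda\ge0$. This fails for a two-state chain with a negative eigenvalue observed through informative noise.

## 3. Splitting a sequence at long words

We first show that a typical long word can serve as a renewal point, up to an exponentially small loss of mass.

**Definition 2** *A splitting of $Z$ is a nonnegative function $T$ of three words with the following properties.*

*(S1) $T(\zeta,y,\zeta')\,T(\zeta',y',\zeta'')\le T(\zeta,y\zeta'y',\zeta'')$.*

*(S2) $T(\zeta,y,\zeta)\le C_\zeta P(\zeta y\zeta)$, where $C_\zeta$ does not depend on $y$.*

*(S3) There is a function $\Delta(v,\zeta,v')\ge0$, whose sum over all triples with any prescribed lengths is at most $Ce^{-\gamma|\zeta|}$, such that for every factorization $z=y_0\zeta_0y_1\zeta_1\cdots y_q\zeta_qy_{q+1}$ with $q\ge1$,*
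$$\prod_{i=1}^qT(\zeta_{i-1},y_i,\zeta_i)\ \ge\ P(z)-\sum_{i=0}^q\Delta(v_i,\zeta_i,v_i').$$
*Here $v_i$ and $v_i'$ are the parts of $z$ before and after $\zeta_i$.*

*The splitting is symmetric if $T(\zeta,y,\zeta')=T(\zeta'^*,y^*,\zeta^*)$.*

**Proposition 1** *Every sequence in Theorem 1 has a splitting. Under the reversibility assumptions of that theorem it has a symmetric one.*

### 3.1. Rank-one minorants

Let $\mathcal S$ be a convex cone of linear operators that is closed under products and contains the identity and operators $M_x$, $x\in\mathcal X$. Write $M_u=M_{u_1}\cdots M_{u_{|u|}}$. Write $S\le S'$ when $S'-S\in\mathcal S$; this relation is preserved under multiplication by elements of $\mathcal S$.

Let $\langle S\rangle$ be the result of applying $S$ to a fixed vector and evaluating a fixed linear form. Assume that, for $S\in\mathcal S$,
$$\langle S\rangle\ge0,\qquad \langle M_u\rangle=P(u),\qquad \sum_x\langle M_xS\rangle=\sum_x\langle SM_x\rangle=\langle S\rangle. \tag{1}$$
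An operator $R$ of rank at most one satisfies
$$\langle SRS'\rangle\langle R\rangle=\langle SR\rangle\langle RS'\rangle. \tag{2}$$
A *minorant* for a word $u$ is such an operator $R_u$ with $0\le R_u\le M_u$.

Suppose minorants are given for the words of some length $\ell$. Cut a word $u$ of length $3k\ell$ into $3k$ pieces of length $\ell$. For $\omega\subset\{1,\dots,3k\}$, let $M_u^\omega$ be the product that uses the minorant $R$ for each piece in $\omega$, and the remainder $M-R$ for every other piece. Then $\sum_\omega M^\omega_u=M_u$. Draw $u$ from $P$. Given $u$, draw $\omega$ and $\omega'$ independently with probabilities $\langle M_u^\omega\rangle/P(u)$.

**Lemma 1** *Suppose that $\omega\cap\omega'$ meets each third of $\{1,\dots,3k\}$ with probability at least $1-Ce^{-\gamma k}$. Then all words can be given minorants satisfying*
$$\sum_{|u|=N}\langle M_u-R_u\rangle\le Ce^{-\gamma N}. \tag{3}$$

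*Proof.* Fix $u$ with $P(u)>0$, and let $\delta$ be the conditional probability that $\omega\cap\omega'$ misses a third. For $i\le k$ and $j>2k$, let $p_i$, $q_j$ and $p_{ij}$ be the conditional probabilities of $\min\omega=i$, of $\max\omega=j$, and of both.

When $\omega\cap\omega'$ meets the middle third, exchange the parts of $\omega$ and $\omega'$ after their first common index there. This involution exchanges the maxima and keeps the minima. By (2) it preserves probabilities. Hence $|p_{ij}-p_iq_j|\le\delta$. The numbers $\alpha_i=(p_i-\sqrt\delta)_+$ and $\beta_j=(q_j-\sqrt\delta)_+$ therefore satisfy $\alpha_i\beta_j\le p_{ij}$. Each of the two families has sum at least $1-2k\sqrt\delta$.

Let $S_{ij}$ be the sum of $M_u^\omega$ over the sets with minimum $i$ and maximum $j$. The factors at $i$ and $j$ have rank at most one. Thus, when $p_{ij}>0$, we have $S_{ij}=P(u)\,p_{ij}\,\phi_i\otimes\chi_j$, with normalized factors depending only on $i$ and on $j$ respectively. Set
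$$R_u=P(u)\Big(\sum_i\alpha_i\phi_i\Big)\otimes\Big(\sum_j\beta_j\chi_j\Big).$$
This is a combination of the $S_{ij}$ with coefficients in $[0,1]$, so it is a minorant. Moreover $\langle M_u-R_u\rangle\le4k\sqrt\delta\,P(u)$. Summing over $u$ and applying Jensen's inequality gives (3) for $N=3k\ell$. For other lengths, multiply by the operators of the remaining letters. ∎

These minorants yield a splitting. Replace $R_\zeta$ by zero if $\langle R_\zeta\rangle=0$, and put
$$T(\zeta,y,\zeta')=\frac{\langle R_\zeta M_yR_{\zeta'}\rangle}{\sqrt{\langle R_\zeta\rangle\langle R_{\zeta'}\rangle}},\qquad \Delta(v,\zeta,v')=\langle M_v(M_\zeta-R_\zeta)M_{v'}\rangle,$$
with $0/0=0$. Properties (S1) and (S2) follow from (2) and $R_\zeta\le M_\zeta$. By (1) and (2), the product in (S3) is at least $\langle M_{y_0}R_{\zeta_0}M_{y_1}\cdots R_{\zeta_q}M_{y_{q+1}}\rangle$. Replacing the operators $R_{\zeta_i}$ by $M_{\zeta_i}$ one at a time proves the inequality in (S3), and (3) gives the bound on $\Delta$.

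Suppose also that $\mathcal S$ is closed under an adjoint operation with $M_x^\dagger=M_x$ and $\langle S^\dagger\rangle=\langle S\rangle$. Before defining $T$, write $\zeta=usu'$ with $|u|=|u'|$ and $|s|\le1$, and replace $R_\zeta$ by $R_uM_s(R_{u'^*})^\dagger$. The new minorants still satisfy (3), and $R_{\zeta^*}=R_\zeta^\dagger$. The splitting is then symmetric.

### 3.2. Proof of Proposition 1

*Case (a).* The matrices of the given model need not have good minorants, so we work in its minimal linear representation.

Let $E$ be the span of the functions $P_a:b\mapsto P(ab)$. Let operators act on the right, with $(fM_x)(b)=f(xb)$, and put $\langle S\rangle=(P_\emptyset S)(\emptyset)$. Let $\nu_s(b)$ be the probability of observing $b$ when $H_0=s$, and let $\mathcal C$ consist of the elements of $E$ that are nonnegative combinations of the $\nu_s$. The space $E$ has finite dimension, and $\mathcal C$ is a polyhedral cone preserved by every $M_x$. Hence $\mathcal S=\{S:\mathcal CS\subset\mathcal C\}$ is a polyhedral cone satisfying (1).

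If $Z$ is reversible, then $(P_a,P_b)\mapsto P(ab^*)$ defines a nondegenerate symmetric bilinear form on $E$. For this form $M_x^\dagger=M_x$ and $\langle S^\dagger\rangle=\langle S\rangle$. In this case we replace $\mathcal S$ by $\mathcal S\cap\mathcal S^\dagger$, which is again polyhedral.

Fix $r$ so large that an operator $S$ is determined by the array $\langle M_aSM_b\rangle$, $|a|=|b|=r$. On $\mathcal S_1=\{S\in\mathcal S:\langle S\rangle=1\}$ this array is a probability distribution on pairs, so $\mathcal S_1$ is compact. The mutual information of that distribution is continuous in $S$. It vanishes exactly on the set $\mathcal R$ of elements of rank one.

Its mean at $M_u/P(u)$, for a random word $u$ of length $\ell$, is a difference of two conditional entropies of $r$ letters. One is conditioned on the preceding $\ell$ letters and the other on the preceding $\ell+r$. The difference tends to zero as $\ell\to\infty$, so $M_u/P(u)$ approaches $\mathcal R$ in probability.

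Let $R\in\mathcal R$ and $\varepsilon\in(0,1)$. Every $S\in\mathcal S$ close enough to $R$ satisfies $S\ge(1-\varepsilon)R$. Indeed, each of the finitely many linear inequalities defining $\mathcal S$ is either strict at $R$, or vanishes at $R$ and holds at $S$. For large $\ell$ we can therefore choose minorants such that $S_0=\sum_{|u|=\ell}(M_u-R_u)$ has $\langle S_0\rangle\le\frac14\min_s\pi_s$.

For $f\in\mathcal C$, the function $f(\emptyset)P_\emptyset/\min_s\pi_s-f$ lies in $\mathcal C$. It follows that $(fS_0)(\emptyset)\le f(\emptyset)/4$. Each index thus belongs to $\omega$ with probability at least $3/4$, whatever the status of the earlier indices. Except with exponentially small probability, $\omega$ and $\omega'$ each contain more than half of every third. Lemma 1 applies.

*Case (b).* Let $\mathcal S$ be the bounded positivity-preserving operators on $L^2(\pi)$. Let $M_x$ have kernel $m_x$, and put $\langle S\rangle=\int S1\,d\pi$. The adjoint is the usual one conjugated by $\Theta$. Take $\ell=1$ and $R_x=\varepsilon1_{\mathcal D}\otimes1_{\mathcal D}$ with $\varepsilon$ small.

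Generate $\omega$ and $\omega'$ from two hidden paths that are conditionally independent given the letters. Given a path, each step with both ends in $\mathcal D$ is included independently with probability $\varepsilon/m_{Z_t}(H_{t-1},H_t)$, which is bounded below. Averages of bounded functions of consecutive states of a stationary geometrically ergodic chain concentrate exponentially (Dedecker and Gouëzel, 2015). So, except with exponentially small probability, such steps make up more than $3/4$ of each third of each path. The two paths then share at least $k/2$ of them in each third, and Lemma 1 applies.

*Case (c).* Multiplying conditional probabilities gives
$$\theta_\zeta\le\frac{P(a\zeta b)P(\zeta)}{P(a\zeta)P(\zeta b)}\le\theta_\zeta^{-1},\qquad\theta_\zeta=\exp(-Ce^{-\gamma|\zeta|}).$$
Take
$$T(\zeta,y,\zeta')=P(\zeta y\zeta')\sqrt{\frac{\theta_\zeta\theta_{\zeta'}}{P(\zeta)P(\zeta')}},\qquad\Delta(v,\zeta,v')=(1-\theta_\zeta^2)P(v\zeta v').$$
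The lower bound gives (S1), and (S2) is immediate. By the upper bound, the product in (S3) is at least $P(z)\prod_i\theta_{\zeta_i}^2$, which proves (S3). This splitting is symmetric when $Z$ is reversible. ∎

## 4. Construction of the walk

The walker will travel between special words, called nodes, by first appending and then forgetting. We choose the nodes so that the word in memory reveals which of these two phases is under way.

Every sequence in Theorem 1 is a stationary concatenation of independent, identically distributed words whose length has an exponential tail. We call these words *cycles*. In case (a) we cut at visits to a hidden state. In case (b) we cut at the regeneration times of the split chain (Nummelin, 1984). In case (c) the statement is the theorem of Lalley (1986). In particular, $Z$ is ergodic.

If all possible cycles commute, they are powers of one word and $Z$ is periodic. It is then covered by Theorem 2 with $d=1$, whose proof does not use this section. Otherwise, choose possible cycles $y_1,y_2$ such that $y=y_1y_2$ and $y'=y_2y_1$ differ, and put $p=|y|$.

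A *run* is a word in which letters at distance $p$ agree. The *grade* of a word is the length of the longest run it contains. A run cannot contain $yy'$, so
$$\mathrm{pr}(Z_1\cdots Z_k\text{ is a run})\le Ce^{-\gamma k}. \tag{4}$$

### 4.1. Nodes and moves

Let $k_j=A^{j+1}$, where $A$ is a large integer.

**Definition 3** *The nodes of level $0$ are the words of length $p+1$ that are not runs. A block of level $j$ is a word with exactly two occurrences of nodes of level $j$, one as a prefix and the other as a suffix. A node of level $j\ge1$ is a block $a\zeta b$ of level $j-1$, with end nodes $a$ and $b$, whose grade lies in $[k_j,k_{j+1})$ and for which $|\zeta|\ge k_j^2$ if $j\ge2$. We call $\zeta$ its zone.*

These notions are invariant under reversal. We shall use three facts.

(F1) No node of level $j$ is properly contained in another of that level, by induction on $j$. Their occurrences in a word are therefore linearly ordered. Two distinct occurrences of blocks of level $j$ can meet only inside a node of level $j$.

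(F2) A node begins and ends with distinct occurrences of nodes of each lower level. In particular, no run contains a node.

(F3) Consider two or more occurrences of nodes whose left ends and right ends are nondecreasing. A run between the start of the first and the end of the last lies within the span of two consecutive ones. To see this, take the last node that starts no later than the run. The next node, if there is one, must end after the run, by (F2).

Let $B$ be a block of level $j\ge1$, with end nodes $a$ and $b$, whose grade is less than $k_{j+2}$.

- If $B$ is not a node, it carries one *move*, $a\to b$. The walker appends letters until it holds $B$, and then forgets until it holds $b$.
- If $B$ is a node, it carries two moves. The move $a\to B$ only appends, and the move $B\to b$ only forgets.

Blocks of higher grade carry no move. The words visited strictly between the two ends of a move are its *inner states*. A *route* is a sequence of consecutive moves. Along any route the zones of successive nodes are disjoint and ordered from left to right.

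**Lemma 2** *No inner state is a node. No word is both an inner state left by appending and an inner state entered by forgetting.*

*Proof.* Let $v$ be a prefix of a block $B$ of level $j$, strictly longer than its first node. By (F1) and (F2), $v$ is not a node of level at most $j$. If $v\ne B$, it contains only one occurrence of a node of level $j$, so it is not a node of higher level. If $v=B$ is an inner state, it is not a node by definition. Suffixes are treated in the same way.

Now suppose that $v\ne B$ is also a proper suffix of a block of level $i$, strictly longer than its last node. By symmetry we may assume $i\ge j$. By (F2), $v$ ends with a node of level $j$. This is a second occurrence, which is a contradiction. ∎

The restriction on grades forces routes to meet.

**Lemma 3** *Let $m$ and $m'$ be occurrences of nodes in a word. If there are routes from $m$ to $m'$ with more than one move, they all pass through a common intermediate node.*

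*Proof.* Among the intermediate nodes of all such routes, let $m''$ have the highest level, say $j$. It contains a run of length $k_j$. Nodes of level $j-1$ have smaller grade, so by (F1) the only block of level $j-1$ containing this run is $m''$.

Take any route with more than one move. By (F3), the run lies in the block $B$ carrying one of its moves. Let $i$ be the level of $B$. Its grade is below $k_{i+2}$, so $i\ge j-1$. Applying (F3) to the nodes of level $j-1$ in $B$ shows that $B$ contains $m''$. There are four cases.

- If $i=j-1$, then $B=m''$, and the move starts or ends at $m''$.
- If $i=j$ and $B$ is not a node, then $m''$ is an end node of $B$, and hence an end of the move.
- If $i=j$ and $B$ is a node, then $B$ is $m$ or $m'$, by the maximality of $j$. Say $B=m$. Since $m''$ comes after $m$ on some route, it is the last node of $B$, where the move ends.
- If $i>j$, both ends of the move have level above $j$. They must be $m$ and $m'$, which is impossible for a route with several moves. ∎

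### 4.2. Weights

Fix a splitting. If a route joins $m$ to $m'$, let $T(m,m')$ be its value at the zone of $m$, the letters between the zones, and the zone of $m'$.

We assign a weight to each move, and give a route the product of the weights of its moves. Let $K(m,m')$ be the total weight of the routes between two given occurrences. The weights are defined by induction on the number of steps of the walk, through the requirement
$$K(m,m')=T(m,m')\quad\text{whenever } m\to m' \text{ is a move}. \tag{5}$$
Thus the weight of a move is $T(m,m')$ minus the weight of the routes from $m$ to $m'$ with several moves. It depends only on the words in the move.

The same induction shows that the weights are nonnegative and that
$$K(m,m')\le T(m,m')\quad\text{whenever a route joins } m \text{ to } m'. \tag{6}$$
Indeed, by Lemma 3 and (S1), the routes with several moves have total weight
$$K(m,m'')K(m'',m')\le T(m,m'')T(m'',m')\le T(m,m').$$
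If the splitting is symmetric, a move and its reversal have equal weights.

### 4.3. The frequency of nodes

Let $g_j=yy'y^{\lceil k_j/p\rceil}y'y$, which is spelled by a fixed list of cycles. Choose an integer $D\ge2$, independent of $A$ and $j$, such that this list has probability at least $D^{-k_j}$. Put $\Lambda_j=D^{5k_j}$.

**Lemma 4** *If $A$ is large, then for every $j$ the probability that $Z_1\cdots Z_{\Lambda_j}$ contains no node of level $j$ is at most $D^{-k_j}$.*

*Proof.* For $j=0$ this follows from (4). Let $j\ge1$. A *trial* consists of $\Lambda_{j-1}$ cycles, then as many cycles as there are in the list for $g_j$, and then $\Lambda_{j-1}$ further cycles. Condition on the middle cycles being that list. Call the $\Lambda_{j-1}$ letters on either side of $g_j$ the flanks.

The law of a flank, extended by the adjacent $3p$ letters of $g_j$, is bounded by a constant times $P$. The following events therefore have total conditional probability at most
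$$C\big(D^{-k_{j-1}}+\Lambda_{j-1}e^{-\gamma k_j}+k_j^2e^{-\gamma k_{j-1}}\big),$$
which is below $1/2$ for large $A$.

1. A flank contains no node of level $j-1$.
2. A flank contains a run of length $k_j$.
3. We have $j\ge2$, and a node of level $j-1$ ends among the last $k_j^2+3p$ letters of the extended left flank.

For the third event we used that distinct nodes of level $j-1\ge1$ contain distinct runs of length $k_{j-1}$, so (4) bounds their frequency.

Suppose that none of these events occurs. By (F3), the central run of $g_j$ lies in a block of level $j-1$. Neither $yy'$ nor $y'y$ is a run, so the grade of this block lies in $[k_j,k_j+5p]$. By (F2), its first node ends no later than letter $3p$ of $g_j$, and symmetrically for its last node. For $j\ge2$, excluding the third event makes its zone at least $k_j^2$ long. The block is therefore a node of level $j$.

Each trial thus produces a node with probability at least $D^{-k_j}/2$. Perform $D^{2k_j}$ consecutive trials, starting with the first complete cycle. They are independent, so they all fail with probability at most $\exp(-D^{k_j}/2)$. They use at most $CD^{3k_j}$ letters on average, so they exceed $\Lambda_j$ letters with probability at most $CD^{-2k_j}$. For large $A$ these two bounds add up to at most $D^{-k_j}$. ∎

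### 4.4. Proof of Theorem 1

Fix $A$ so large that Lemma 4 holds and $\sum_j\Lambda_je^{-\gamma k_{j+1}}<\infty$, with $\gamma$ as in (4).

*Long routes retain their mass.* Fix a large $j_0\ge2$ and put $L=\Lambda_{j_0}$. For $J>j_0$, choose $N\in[3\Lambda_J,4\Lambda_J]$ divisible by the greatest common divisor of the cycle lengths. Call a word $z$ of length $N+L$ *good* if the following conditions hold.

- The positions $(0,L]$ and $(N,N+L]$ each contain a node of level $j_0$.
- For $j_0<j\le J$, the positions $(L,L+\Lambda_j]$ and $(N-\Lambda_j,N]$ each contain a node of level $j$.
- For $j_0<j\le J$, there is no run of length $k_{j+1}$ among the first or the last $5\Lambda_j$ letters.

By Lemma 4 and (4), good words have probability at least $7/8$ when $j_0$ is large, uniformly in $J$. For a good word, let $m$ and $m'$ be the first nodes of level $j_0$ in $(0,L]$ and in $(N,N+L]$. We construct a route from $m$ to $m'$ inside the word that they span.

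For $j=j_0,\dots,J-1$, pass through the successive nodes of level $j$ until reaching the one that begins the first node of level $j+1$. Then move to that node. The blocks used have grade below $k_{j+2}$, so these moves exist. Build the end of the route symmetrically, working backwards from $m'$. Join the two parts through the successive nodes of level $J$. The blocks between them have grade below $k_{J+1}$, so each carries a single move.

A zone of level $j$ on this route has length at least $k_j^2$ and lies among the first or last $2\Lambda_{j+1}$ letters. Let $\Omega(z)$ be the positive part of the right side of (S3) for the zones of the route. By (5),
$$\Omega(z)\le\min\{P(z),K(m,m')\}.$$
By the bound on $\Delta$, for large $j_0$,
$$\sum_{z\text{ good}}\Omega(z)\ \ge\ \frac78-C\sum_{j\ge j_0}\Lambda_{j+1}e^{-\gamma k_j^2}\ \ge\ \frac34. \tag{7}$$

*A positive recurrent class.* The words $m$ and $m'$ range over a finite set independent of $J$. Let $\mu_J(m,m')$ be their contribution to (7), and pass to a subsequence along which $\mu_J\to\mu$.

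By the renewal theorem and the choice of $N$, the joint law of $Z_1\cdots Z_L$ and $Z_{N+1}\cdots Z_{N+L}$ converges to an exchangeable law. So $\mu$ is dominated by a symmetric measure of mass at most one. Since $\mu$ has mass above $1/2$, there are $m$ and $m'$ with $\mu(m,m')>0$ and $\mu(m',m)>0$.

Let $U_N$ be the total weight of the routes from this $m$ to itself that append $N$ letters. A good word is determined, up to boundedly many choices, by the part spanned by its two end nodes. Following the routes from $m$ to $m'$ by one fixed route of positive weight from $m'$ to $m$ therefore gives $\limsup U_N>0$. On the other hand, (6) and (S2) show that $U_N$ is bounded.

The sequence $U_N$ solves the renewal equation for the weights of the first-return routes. If these weights had sum above one, $U_N$ would be unbounded. If they had sum below one, or sum one and infinite mean length, $U_N$ would tend to zero. They therefore form a probability distribution with finite mean length.

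Concatenate independent first-return routes from this distribution. The moves then form a Markov chain on nodes. A move from $m_1$ to $m_2$ has probability equal to its weight times $h(m_2)/h(m_1)$. Here $h(m)=1$, and otherwise $h(m_1)$ is the total weight of the routes from $m_1$ that end on first reaching $m$.

Now carry out each move letter by letter. We check the Markov property using Lemma 2.

- At a node, a new move begins, with a law depending only on that node.
- At an inner state that is never left by appending, the next step is to forget.
- Any other inner state is always reached by appending letters to its longest prefix that is a node. The state thus determines the part of the move already performed, and hence the law of the next step.

We have obtained a random walk with amnesia.

*Its observable sequence.* Let $P'$ be the law of its observable sequence. Fix a word $w$ and $\varepsilon>0$. By the law of large numbers, all but $o(1)$ of the weight $U_N$ comes from words in which the frequency of $w$ is within $\varepsilon$ of $P'(w)$. By (6) and (S2), these words, with a bounded number of end letters removed, have $P$-probability bounded away from zero along a subsequence. The ergodic theorem gives $|P(w)-P'(w)|\le\varepsilon$. Hence $P'=P$.

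*Reversibility.* Suppose that $Z$ is reversible and the splitting is symmetric. The reversed walk is obtained from the same weights, starting at $m^*$. If the two walks share a node they coincide, since for both of them the excursions from that node have probabilities equal to their weights.

Suppose they share no node. By Lemma 2, two moves with a common inner state have a common end, so the walks share no state. Both have observable law $P$, and we can couple them to generate the same sequence. At each step $s+t$ their lengths have the same parity. The lengths are never equal, and each changes by one at every step. One walk is therefore always longer than the other. This is impossible, because a walk and its reversal have the same stationary distribution of length. The walk is thus reversible. The converse was noted in Section 2.1. ∎

## 5. Bounded memory

We now prove Theorem 2.

### 5.1. From a walk to a switching representation

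Suppose that the states have length at most $n$. The window at step $2t$ is centred between letters $t$ and $t+1$. Let $H_t$ be its length, with the possible values labelled in increasing order, and let $V_t=Z_{t-n+1}\cdots Z_{t+n}$.

Given this window, the past and future of the walk are independent. Conditioning further on $V_t$ imposes one condition on the past and one on the future, so they remain independent. Thus $(V_t,H_t)$ is a stationary ergodic Markov chain. After a shift of the index it is a switching representation of order $2n$, and it is reversible if the walk is.

By the same independence, $\Pi(v)$ is obtained by scaling the rows and columns of the matrix of two-step transition probabilities between the centred windows of $v$. That matrix is a product of two nonnegative bidiagonal matrices. By the Cauchy–Binet formula, $\Pi(v)$ is totally nonnegative.

### 5.2. From a switching representation to a walk

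Discard unused regimes. Let $Q(v)$ be $\Pi(v)$ with each row and column divided by the square root of the stationary probability of the corresponding state, with zero entries outside the support. Together the matrices $Q(v)$ form a matrix on the states $(u,h)$ with spectral radius one. In the reversible case $Q(v^*)=Q(v)^{\mathsf T}$.

*Strictly positive minors.* First assume that all minors of every $Q(v)$ are positive. For a word $v$ of length $r+N$, let $Q_1,\dots,Q_N$ be the matrices of its successive subwords of length $r+1$, and put
$$\kappa(v)=(Q_1\cdots Q_N)_{11}.$$
Write $v^{ij}$ for $v$ without its first $i$ and last $j$ letters. For $2q-2\le N$, define
$$\tau_q(v)=\det\big[\kappa(v^{ij})\big]_{0\le i,j<q}.$$
We claim that
$$\tau_q(v)>0\quad(q\le d),\qquad\qquad\tau_{d+1}(v)=0. \tag{8}$$

After reversing the order of rows and columns, the matrix factors as $X^{\mathsf T}Q_q\cdots Q_{N-q+1}Y$. Here $X$ and $Y$ are $d\times q$ matrices of the form $[e_1,G_1e_1,G_1G_2e_1,\dots]$, where each $G_i$ has positive minors. The rank is at most $d$, which proves the second assertion.

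For the first, write $Y=[e_1,G_1Y']$. By induction and the Cauchy–Binet formula, a $q\times q$ minor of $Y$ is positive if it uses the first row, and zero otherwise. The same holds for $X$. Another application of Cauchy–Binet proves (8).

We next define numbers $W(v)>0$ for $r\le|v|\le r+2d-1$, with $W=1$ at length $r$. An edge that appends or forgets a letter, between a word $v$ and a shorter word $u$, receives weight $\sqrt{W(v)/W(u)}$. We want the following identity:
$$\kappa(v)=\text{total weight of the paths that read } v \text{ from its first } r \text{ letters to its last } r. \tag{9}$$

The *hook* of $v$, which writes all of $v$ and then forgets, has weight $W(v)$. Every other path in (9) uses only shorter words. We therefore define $W(v)$ by (9), recursively in $|v|$, and check that it is positive.

We use the lemma of Lindström (1973): in a finite acyclic graph, a determinant of path sums equals the signed sum over families of vertex-disjoint paths. Take $q=\lfloor N/2\rfloor+1\le d$. The graph of windows of $v$ is planar, so a disjoint family for $\tau_q(v)$ must join the ends of $v^{ii}$ for each $i$. The innermost path is a hook, because its word has length $r$ or $r+1$. Each further path can avoid the hook below it only by being a hook itself. Hence
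$$\tau_q(v)=\prod_{i<q}W(v^{ii}),\qquad\text{so that}\qquad W(v)=\frac{\tau_q(v)}{\tau_{q-1}(v^{11})}>0,$$
where $\tau_0=1$.

Identity (9) extends to all longer words by induction. If $N\ge2d$, the determinant of path sums of size $d+1$ vanishes. Indeed, each path visits a window concentric with $v$, and only $d$ such windows have an allowed length. The corresponding determinant for $\kappa$ vanishes by (8). All entries of the two matrices agree except possibly the one for $v$, whose cofactor is $\tau_d(v^{11})>0$. That entry therefore agrees too.

By (9), the first-return weights between words of length $r$ equal those of $Q$ between the states $(u,1)$. Normalizing both systems by their Perron eigenvectors gives a walk with the following property.

(R) Between successive visits to length $r$, the walk writes a word with the same conditional law as the word that the switching chain writes between successive visits to regime $1$.

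Its observable sequence is therefore $Z$. In the reversible case $\kappa(v)=\kappa(v^*)$, so $W(v)=W(v^*)$ and the walk is reversible.

*The general case.* Every totally nonnegative matrix is a limit of matrices with positive minors (Pinkus, 2010, Chapter 2). The standard approximation alternates multiplication on both sides by a symmetric Gaussian kernel with small additions to the $(1,1)$ entry, so it commutes with transposition. Apply it to the $Q(v)$ and normalize. The Perron eigenvalue of the original system is simple, so the stationary laws of the resulting switching chains converge to the original one.

Along a subsequence, the transition probabilities and equilibrium transition frequencies of the associated walks converge. Property (R) passes to the limit for every $u$ with $(u,1)$ in the original support. These words thus lie in one closed class of the limiting walk, and this class has observable sequence $Z$.

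The limiting frequencies give positive mass to this class. Indeed, in each approximating walk the probability of $u$ is half that of $(u,1)$, since there are two steps per letter. In the reversible case the limiting frequencies are symmetric, and the class contains $u^*$ together with $u$. It is then preserved by reversal, and the walk on it is reversible. ∎

## 6. Molecular dynamics

Consider a stationary, geometrically ergodic Markov process on a Polish phase space, with continuous positive transition densities relative to its invariant law. Suppose that its law is unchanged when time is reversed and the momenta are flipped. This is the usual setting for Langevin dynamics; see Mattingly et al. (2002) for conditions giving ergodicity. Partition the positions into finitely many cells of positive probability, and record the cell at regular times.

Take $H_t$ to be the state halfway between two observations. Each density $m_x$ is then positive and lower semicontinuous, and is bounded above by a continuous transition density. Case (b) of Theorem 1 applies with $\mathcal D$ a large compact set and $\Theta$ the momentum flip.

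**Corollary 1** *For every such partition and every sampling interval, the projected dynamics is exactly the observable sequence of a reversible random walk with amnesia.*

A common reduced description is an irreducible birth and death process on $d$ states along a reaction coordinate, observed at regular times through memoryless noise. Assume that every letter can be observed. With the same choice of $H_t$, the transition matrices are $M_x=GD_xG$. Here $D_x$ is diagonal and $G$ is the transition matrix over half an interval.

The matrix $G$ is totally nonnegative (Karlin and McGregor, 1959), has positive entries and satisfies detailed balance. By Theorem 2, this sequence is generated by a reversible walk that remembers at most $2d-1$ letters, although it is typically not Markov of any order.

**Corollary 2** *Let $\widehat P$ be the predictive law of the observable sequence under the conjugate prior of Bacallado et al. (2016), with $n\ge2d$, empty initial memory and positive weights on all allowed transitions. For every hidden birth and death sequence as above there is a constant $C$ such that*
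$$\log\frac{P(z)}{\widehat P(z)}\le C\log N\qquad\text{for all } z\in\mathcal X^N,\ N\ge2.$$

*Proof.* By (R), the walk of Section 5.2, started with empty memory, writes $z$ and then empties its memory with probability $(M_z)_{11}$. The entries of each $M_x$ are positive, so $(M_z)_{11}\ge P(z)/C$.

Encode one such closed path as in Bacallado et al. (2016). Let $n_e$ count the uses of transition $e$ in the path and in its reversal together. Let $n_e'$ count in the same way the departures from the initial state of $e$. Their formula (10) and Stirling's formula show that the logarithm of the probability of the path under the prior is
$$\tfrac12\sum_en_e\log(n_e/n_e')+O(\log N).$$
For a reversible walk with transition probabilities $p_e$, the path and its reversal are equally likely. The logarithm of its probability is therefore
$$\tfrac12\sum_en_e\log p_e\le\tfrac12\sum_en_e\log(n_e/n'_e).$$
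Summing over the paths proves the claim. ∎

In particular, the family with $n=6$ that Bacallado et al. (2016) fitted to the WW domain contains every hidden birth and death model of this kind with three states.

**Remark 2** Every observable sequence is a function of a countable positive recurrent Markov chain. We have not proved the converse for all countable chains, and we do not know whether it holds. We have also made no attempt to optimize the tail of the length of memory in Theorem 1.

## References

Bacallado, S. (2011). Bayesian analysis of variable-order, reversible Markov chains. *Ann. Stat.,* **39**, 838–864.

Bacallado, S., Pande, V., Favaro, S., and Trippa, L. (2016). Bayesian regularization of the length of memory in reversible sequences. *J. R. Stat. Soc. B,* **78**, 933–946.

Bacallado, S., Sabot, C., and Tarrès, P. (2021). The \*-edge-reinforced random walk. *arXiv:2102.08984.*

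Berbee, H. (1987). Chains with infinite connections: uniqueness and Markov representation. *Probab. Theory Relat. Fields,* **76**, 243–253.

Brenti, F. (1995). Combinatorics and total positivity. *J. Combin. Theory A,* **71**, 175–218.

Chen, Y. (2011). On the reversibility of the observed process of three-state hidden Markov model. *arXiv:1101.5482.*

Comets, F., Fernández, R., and Ferrari, P. A. (2002). Processes with long memory: regenerative construction and perfect simulation. *Ann. Appl. Prob.,* **12**, 921–943.

Dedecker, J. and Gouëzel, S. (2015). Subgaussian concentration inequalities for geometrically ergodic Markov chains. *Electron. Commun. Probab.,* **20**, no. 64.

Durand, F. (1998). A characterization of substitutive sequences using return words. *Discrete Math.,* **179**, 89–101.

Flajolet, P. (1980). Combinatorial aspects of continued fractions. *Discrete Math.,* **32**, 125–161.

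Heller, A. (1965). On stochastic processes derived from Markov chains. *Ann. Math. Stat.,* **36**, 1286–1291.

Kaijser, T. (1975). A limit theorem for partially observed Markov chains. *Ann. Prob.,* **3**, 677–696.

Kalikow, S. (1990). Random Markov processes and uniform martingales. *Israel J. Math.,* **71**, 33–54.

Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific J. Math.,* **9**, 1141–1164.

Keane, M. and Smorodinsky, M. (1979). Bernoulli schemes of the same entropy are finitarily isomorphic. *Ann. Math.,* **109**, 397–406.

Kochman, F. and Reeds, J. (2006). A simple proof of Kaijser's unique ergodicity result for hidden Markov α-chains. *Ann. Appl. Prob.,* **16**, 1805–1815.

Lalley, S. P. (1986). Regenerative representation for one-dimensional Gibbs states. *Ann. Prob.,* **14**, 1262–1271.

Lindström, B. (1973). On the vector representations of induced matroids. *Bull. London Math. Soc.,* **5**, 85–90.

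Mattingly, J. C., Stuart, A. M., and Higham, D. J. (2002). Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. *Stoch. Proc. Appl.,* **101**, 185–232.

Nummelin, E. (1984). *General Irreducible Markov Chains and Non-negative Operators.* Cambridge University Press.

Pinkus, A. (2010). *Totally Positive Matrices.* Cambridge University Press.

Ron, D., Singer, Y., and Tishby, N. (1996). The power of amnesia: learning probabilistic automata with variable memory length. *Mach. Learn.,* **25**, 117–149.
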